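# Threshold-Based Buffer-Aware Scheduling without Convex Power: Additive Delay and Buffer Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tradeoff between the average delay and the average power of a buffered link with adaptive transmission. Threshold-based scheduling is known to be optimal when the power is convex in the transmission rate. Here the power function is arbitrary. The arrivals and the channel are driven by an observed finite irreducible Markov chain, and the peak rate is at least the largest arrival batch. Let $\bar a$ be the arrival rate, and let $d$ be the largest gap between consecutive rates at which the power meets its lower convex envelope. We prove that every feasible power constraint is met, in steady state, by a threshold-based policy that randomizes in at most one state, uses $2(d-1)$ additional buffer places, and has average delay at most $(d-1)/\bar a$ above the optimum over all policies. Convex power has $d=1$, so the known theorem is a special case. If the envelope meets the power at all multiples of $d$ and is affine between them, both terms can be halved. An example with i.i.d. arrivals and a fixed channel shows that the halved terms are the best possible. Hence the general bounds are tight within a factor of two.

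**Index Terms.** Cross-layer design, queueing, Constrained Markov Decision Process, threshold policy, non-convex power, delay-power tradeoff.

## I. Introduction

A transmitter can save energy by letting packets wait. A simple way to manage this tradeoff is to raise the rate whenever the queue crosses one of a list of thresholds. The usual justification of such rules assumes that the power is convex in the rate. Three common systems violate this assumption.

1. The radio circuits draw a fixed power whenever the transmitter is on, so the power jumps between rates $0$ and $1$.
2. The modulation modes carry $0,k,2k,\dots$ packets, as with square QAM. Partly filled frames are padded, so the power is a staircase function.
3. With short codewords, coding more packets together lowers the energy per packet, and the power can be concave [4].

Berry and Gallager [5] studied the delay-power tradeoff for convex power. Chen, Chen, Lee and Shroff [1] formulated the finite-buffer problem with Bernoulli batch arrivals as a Constrained Markov Decision Process (CMDP). Their main structural result [1, Theorem 4] gives an optimal threshold-based policy that randomizes in at most one state. It was extended to arbitrary i.i.d. arrivals in [2], and to Markov arrivals with i.i.d. fading in [3]. All three results require convex power.

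Less is known without convexity. For concave power and Bernoulli arrivals, Zhao and Chen [4] describe an optimal policy that switches between the smallest and the largest feasible rate. In inventory theory, ordering in multiples of a fixed batch admits simple optimal policies [6], [7], whereas a fixed cost together with a capacity limit can destroy the simple structure [8]. For general ordering costs, Lu, Song and Yang [9] bound the loss of structured policies through $K$-approximate convexity, which measures the distance from a cost function to a convex one.

In this paper we extend the threshold theorem of [1]–[3] to all power functions, with error terms that do not involve that distance. The power enters only through the largest gap $d$ between consecutive rates on its convex envelope. Allowed $2(d-1)$ more buffer places, a threshold-based policy meets the same power constraint as an optimal policy and holds at most $d-1$ more packets on average (Theorem 2). For power functions that we call regular, which include the second example above when the mode powers are strictly increasing and convex, the two terms become $d-1$ and $(d-1)/2$ (Theorem 3). Neither of these can be reduced (Theorem 4).

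The earlier proofs show that the value function is convex, which is no longer true. Instead, we construct a convex lower bound on the cost of every policy as a sum of hinge functions. We then cut a notch of width $d-1$ beside each hinge. The notches absorb the errors caused by the missing rates, and the notched function bounds the cost of a threshold-based policy from above.

Section II describes the model. Section III treats the Lagrangian relaxation, and Section IV returns to the CMDP. Section V gives the lower bounds, and Section VI concludes.

## II. System Model

Time is slotted. At the start of timeslot $n$ the scheduler observes the queue length $q[n]$ and a link state $\xi[n]$ from a finite set. It transmits $s[n]\in\{0,\dots,S\}$ packets at power $P_{\xi[n]}(s[n])$. The numbers $P_\xi(s)$ are finite and otherwise arbitrary.

At the end of the timeslot, $a[n]\in\{0,\dots,A\}$ packets arrive, where $A\le S$. Given the past, the pair $(\xi[n+1],a[n])$ has distribution $K(\cdot,\cdot\mid\xi[n])$. The chain $\xi[n]$ is irreducible, and the mean arrival rate satisfies $0<\bar a<S$. This covers the arrival and channel models of [1]–[3], as well as Markov fading.

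Call $y[n]=q[n]-s[n]$ the backlog. With a buffer of size $Q\ge A$, underflow and overflow are excluded as in [1]:
$$q[n+1]=y[n]+a[n],\qquad 0\le y[n]\le B:=Q-A. \tag{1}$$
A policy $\gamma$ may be randomized and may depend on the whole history. Its average power and, by Little's law, its average delay are
$$P_\gamma=\limsup_{N\to\infty}\frac1N\,\mathrm E\sum_{n<N}P_{\xi[n]}(s[n]),\qquad D_\gamma=\limsup_{N\to\infty}\frac1{N\bar a}\,\mathrm E\sum_{n<N}q[n]. \tag{2}$$
The CMDP is
$$D^*_Q(P_{\rm th})=\inf\{D_\gamma:\ P_\gamma\le P_{\rm th}\}, \tag{3}$$
where the infimum runs over all policies and initial states. We call $P_{\rm th}$ feasible if this set is nonempty.

### A. Efficient Rates

Let $\bar P_\xi$ be the largest convex function on $[0,S]$ that does not exceed $P_\xi$ at the integers. A rate $s$ is *efficient* in state $\xi$ if $P_\xi(s)=\bar P_\xi(s)$. List the efficient rates as $0=r_0<r_1<\dots<r_J=S$, suppressing their dependence on $\xi$. Define
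$$d_j=r_j-r_{j-1},\qquad d=\max_{\xi,j}d_j,\qquad m=d-1 .$$
Thus $m=0$ exactly when every $P_\xi$ is convex. For a circuit power plus a convex transmission power, $d$ is the smallest rate that minimizes the energy per packet.

The power is *regular* if $d$ divides $S$ and, for every $\xi$, all multiples of $d$ are efficient and $\bar P_\xi$ is affine between consecutive multiples.

Let $\bar D^*_Q(P_{\rm th})$ be the value of (3) when $P_\xi$ is replaced by $\bar P_\xi$. Since $\bar P_\xi\le P_\xi$, we have $\bar D_Q^*\le D_Q^*$.

### B. Threshold-Based Policies and Reduction to Steady State

Following [1], a stationary policy is *threshold-based* if there are integers $t_\xi(s)$ such that, in link state $\xi$, it sends at most $s$ packets when $q<t_\xi(s)$ and more than $s$ packets when $q>t_\xi(s)$. In particular, a longer queue never receives a lower rate. We call the policy *simple* if it also uses only efficient rates and is deterministic outside one state $(q,\xi)$, where it chooses between at most two rates.

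A *steady state* of a stationary policy $F$ is an invariant distribution of $(q[n],\xi[n])$. From any initial state, the averages of $F$ are those of some steady state. Conversely, any steady state can be reached after a start-up phase.

**Lemma 1.** Let $\pi$ be a steady state of $F$. For every initial state, there is a policy for the same buffer that follows $F$ after an almost surely finite time and has the average power and delay of $\pi$.

*Proof:* Simulate a copy $(\tilde q,\tilde s,\tilde y)$ of $F$, driven by the true arrivals and link states, with $\tilde q[0]$ drawn from $\pi(\cdot\mid\xi[0])$. The invariant distributions of all closed classes have the same $\xi$-marginal. Conditioning on $\xi[0]$ therefore preserves the class weights, and the copy has the averages of $\pi$.

Transmit $s=\min\{S,(q-\tilde y)^+\}$, which respects (1). In each timeslot a positive difference $q-\tilde q$ moves toward zero by $S-\tilde s$, and a negative one moves toward zero by $\tilde s$, stopping at zero. The time average of $\tilde s$ is $\bar a\in(0,S)$, so the difference eventually vanishes. ∎

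## III. Deterministic Threshold-Based Policy for the Lagrangian Relaxation Problem

We compare two systems. The *original* system has buffer $Q$, and its backlog lies in $\mathcal Y_0=\{0,\dots,B\}$. The *enlarged* system has buffer $Q+2m$. In the enlarged system we subtract $m$ from all queue lengths, so that
$$y\in\mathcal Y=\{-m,\dots,B+m\},\qquad -m\le q\le Q+m .$$
In these coordinates both systems start from the same state $(q_0,\xi_0)$, with $0\le q_0\le Q$. For a discount factor $\beta\in(0,1)$, put
$$P^\beta_\gamma=(1-\beta)\,\mathrm E\sum_{n\ge0}\beta^n\bar P_{\xi[n]}(s[n]),\qquad Y^\beta_\gamma=(1-\beta)\,\mathrm E\sum_{n\ge0}\beta^n y[n]. \tag{4}$$
A weight $\theta\in[0,1]$ plays the role of the Lagrange multiplier.

**Theorem 1.** For every $\beta$ and $\theta$, the enlarged system has a deterministic threshold-based policy $F$, using only efficient rates, such that every policy $\gamma$ of the original system satisfies
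$$\theta P^\beta_F+(1-\theta)Y^\beta_F\le\theta P^\beta_\gamma+(1-\theta)Y^\beta_\gamma+(1-\beta)S^2. \tag{5}$$

*Proof:* Part I compares the two systems over one transmission, using two functions built from a common measure. Part II chooses this measure as a fixed point that accounts for the arrivals. Part III sums over time.

**Part I. One transmission.**

Let $\ell_\xi$ interpolate $\theta\bar P_\xi(s)+(1-\beta)s^2$ linearly between the rates $r_0,\dots,r_J$. Since $\bar P_\xi$ is affine between these rates,
$$\theta\bar P_\xi\le\ell_\xi\le\theta\bar P_\xi+(1-\beta)S^2. \tag{6}$$
Because of the quadratic term, the slopes $c_1<\dots<c_J$ of $\ell_\xi$ are strictly increasing. Fix $C\ge1/(1-\beta)$ with $C>|c_j|$ for all $j$, $\xi$ and $\theta$. Define
$$w_0=C+c_1,\qquad w_j=c_{j+1}-c_j\ \ (0<j<J),\qquad w_J=C-c_J .$$
These weights are positive and continuous in $\theta$, and their sum is $2C$. Comparing slopes gives a constant $g_\xi$ such that
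$$\ell_\xi(s)=g_\xi+Cs+\sum_{j=0}^Jw_j(r_j-s)^+,\qquad 0\le s\le S. \tag{7}$$

A *marker* is a pair of integers $\omega=(p,z)$ with $|p-z|=m$. Let $I_\omega$ be the integer interval with endpoints $p$ and $z$. The hinge and the notched hinge of $\omega$ are
$$h_\omega(x)=(p-x)^+,\qquad \phi_\omega(x)=h_\omega(x)-|p-x|\,\mathbb 1\{x\in I_\omega\}. \tag{8}$$
Thus $\phi_\omega\le h_\omega$. Checking the cases $z\le p$ and $z\ge p$ gives
$$\begin{aligned}&\phi_\omega(x)=p-x\ \text{ for }x<z, &&\phi_\omega(x)=0\ \text{ for }x>z,\\ &\phi_\omega(x)\le p-x\ \text{ for }x\le\max I_\omega, &&\phi_\omega(x)\le0\ \text{ for }x\ge\min I_\omega.\end{aligned} \tag{9}$$
Let $\Omega$ be the finite set of markers with $I_\omega\subseteq\mathcal Y$. The next lemma, proved in the Appendix, assigns rates to markers so that a single threshold rule suits all of them.

**Lemma 2.** Let $w_0,\dots,w_J>0$, and let $\nu$ be a nonnegative measure on $\Omega$ of mass $\sum_jw_j$. There are a decomposition $\nu=\nu_0+\dots+\nu_J$ into nonnegative measures of masses $w_0,\dots,w_J$, and nonempty integer intervals $\mathcal B_1,\dots,\mathcal B_J\subseteq\mathcal Y$, with the following properties.

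1. Each $\nu_j$ is continuous in $(\nu,w)$. For each integer $b$, the condition $b\in\mathcal B_j$ is closed in $(\nu,w)$.
2. For any choice of *levels* $b_j\in\mathcal B_j$, the numbers $b_j+r_j$ are strictly increasing. The rule
$$s(q)=r_j\quad\text{for }\ b_j+r_j\le q<b_{j+1}+r_{j+1}, \tag{10}$$
with no lower limit for $j=0$ and no upper limit for $j=J$, satisfies $q-s(q)\in\mathcal Y$ whenever $-m\le q\le Q+m$.
3. For any such levels, every $q$, and every $\omega$ in the support of $\nu_j$,
$$(r_j-s(q))^++\phi_\omega(q-s(q))\le\phi_\omega(q-r_j). \tag{11}$$

Let $\mathcal N$ be the compact convex set of families $\nu=(\nu^\xi)$ of nonnegative measures on $\Omega$, each of mass $2C$. Apply Lemma 2 in every link state. A vector $b=(b_j^\xi)$ is *admissible* for $(\nu,\theta)$ if each coordinate lies in its interval. Rule (10) then defines a deterministic threshold-based policy $F_b$ of the enlarged system.

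Set
$$W(y,\xi)=Cy+\sum_\omega\nu^\xi(\omega)h_\omega(y),\qquad H(q,\xi)=Cq+\sum_{j,\omega}\nu_j^\xi(\omega)h_\omega(q-r_j).$$
Define $U$ and $\Phi$, respectively, by the same formulas with $\phi_\omega$ in place of $h_\omega$. For every $s$ we have $(r_j-s)^++h_\omega(q-s)\ge h_\omega(q-r_j)$. Sum this inequality, and then (11), against $\nu_j^\xi$. By (7),
$$\begin{aligned}\ell_\xi(s)+W(q-s,\xi)&\ge g_\xi+H(q,\xi) &&\text{for all }s\in\{0,\dots,S\},\\ \ell_\xi(s)+U(q-s,\xi)&\le g_\xi+\Phi(q,\xi) &&\text{if }s\text{ is the action of }F_b.\end{aligned} \tag{12}$$

**Part II. Arrivals and the fixed point.**

Consider the two markers $\omega_-=(0,-m)$ and $\omega_+=(B,B+m)$ of $\Omega$. Their hinges equal $0$ and $B-y$ on $\mathcal Y_0$. Their notched hinges equal $0$ and $B-y$ on all of $\mathcal Y$.

We project an arbitrary marker $\omega=(p,z)$ into $\Omega$ by
$$(\Pi\omega,\kappa_\omega)=\begin{cases}(\omega_-,\,0)&\min I_\omega<-m,\\ (\omega_+,\,p-B)&\max I_\omega>B+m,\\ (\omega,\,0)&\text{otherwise.}\end{cases}$$
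In the first case $p<0$, and in the second $p>B$. Together with the second line of (9), this gives
$$h_\omega=h_{\Pi\omega}+\kappa_\omega\ \text{ on }\mathcal Y_0,\qquad \phi_\omega\le\phi_{\Pi\omega}+\kappa_\omega\ \text{ on }\mathcal Y. \tag{13}$$

Write $\omega+i=(p+i,z+i)$, and let $\delta_\omega$ be the unit mass at $\omega$. Define
$$\tilde\nu^\xi=\sum_{\xi',a}K(\xi',a\mid\xi)\sum_{j,\omega}\nu_j^{\xi'}(\omega)\,\delta_{\Pi(\omega+r_j-a)},$$
where the rates $r_j$ are those of state $\xi'$. Then define
$$(T_\theta\nu)^\xi=\beta\tilde\nu^\xi+\big[(1-\beta)C+(1-\theta)\big]\delta_{\omega_-}+\big[(1-\beta)C-(1-\theta)\big]\delta_{\omega_+}. \tag{14}$$
All coefficients are nonnegative and the total mass is $2C$, so $T_\theta$ maps $\mathcal N$ into itself. By Lemma 2 it is continuous in $(\nu,\theta)$. Brouwer's theorem gives a fixed point.

Let $\nu$ be any fixed point, and let $\mathrm E_\xi$ denote expectation over $(\xi',a)\sim K(\cdot,\cdot\mid\xi)$. We have $h_\omega(y+a-r_j)=h_{\omega+r_j-a}(y)$, and likewise for $\phi$. By (13) there is one constant $\kappa^\xi$ such that
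$$\begin{aligned}\mathrm E_\xi H(y+a,\xi')&=Cy+\textstyle\sum_\omega\tilde\nu^\xi(\omega)h_\omega(y)+\kappa^\xi, &&y\in\mathcal Y_0,\\ \mathrm E_\xi \Phi(y+a,\xi')&\le Cy+\textstyle\sum_\omega\tilde\nu^\xi(\omega)\phi_\omega(y)+\kappa^\xi, &&y\in\mathcal Y.\end{aligned}$$
Now substitute $\nu=T_\theta\nu$ into $W$ and $U$. The mass added at $\omega_-$ contributes nothing. The mass added at $\omega_+$ turns $Cy$ into $(\beta C+1-\theta)y$ plus a constant, which is the same for $W$ and $U$. Hence there is one constant $g'_\xi$ such that
$$\begin{aligned}(1-\theta)y+\beta\,\mathrm E_\xi H(y+a,\xi')&=W(y,\xi)+g'_\xi, &&y\in\mathcal Y_0,\\ (1-\theta)y+\beta\,\mathrm E_\xi\Phi(y+a,\xi')&\le U(y,\xi)+g'_\xi, &&y\in\mathcal Y.\end{aligned} \tag{15}$$

**Part III. Summation over time.**

By (12) and (15), every feasible action of the original system satisfies
$$\ell_\xi(s)+(1-\theta)y+\beta\,\mathrm E_\xi H(y+a,\xi')\ge H(q,\xi)+g_\xi+g'_\xi .$$
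The actions of $F_b$ satisfy the reverse inequality with $\Phi$ in place of $H$.

The quantity $G=\mathrm E\sum_n\beta^n(g_{\xi[n]}+g'_{\xi[n]})$ does not depend on the policy. Iterating both inequalities and using $\Phi\le H$, we obtain
$$\begin{aligned}\mathrm E^{F_b}\sum_n\beta^n\big[\ell_{\xi[n]}(s[n])+(1-\theta)y[n]\big]&\le\Phi(q_0,\xi_0)+G\le H(q_0,\xi_0)+G\\ &\le\mathrm E^{\gamma}\sum_n\beta^n\big[\ell_{\xi[n]}(s[n])+(1-\theta)y[n]\big].\end{aligned}$$
Multiplying by $1-\beta$ and applying (6) proves (5). ∎

The proof shows that (5) holds for every fixed point $\nu$ of $T_\theta$ and every admissible $b$. It also holds for a policy that picks an admissible vector at random in each timeslot.

## IV. Threshold-Based Policy for the CMDP

We first choose the multiplier so that the power and the backlog are controlled separately. We then let $\beta\to1$, and finally improve the constants for regular power.

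### A. Mixing Two Neighbouring Policies

Mixing two policies that differ in one state is a standard way to meet one constraint [10], [1]. Our policies are not exact minimizers of a Lagrangian, so we select them together with the multiplier. We use Kakutani's theorem [11]: a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

Two level vectors are *neighbours* if they are equal or differ by one in a single coordinate. Let $F_{b,b',\rho}$ follow $F_b$ with probability $\rho$ and $F_{b'}$ otherwise, independently in each timeslot. By (10), this policy is simple when $b$ and $b'$ are admissible neighbours. Its only randomization is between two consecutive efficient rates.

**Lemma 3.** For every $\beta$, every initial state, and every policy $\gamma$ of the original system, there are admissible neighbours $b,b'$ and $\rho\in[0,1]$ such that $F=F_{b,b',\rho}$ satisfies
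$$P_F^\beta\le P_\gamma^\beta+(1-\beta)S^2,\qquad Y_F^\beta\le Y_\gamma^\beta+(1-\beta)S^2. \tag{16}$$

*Proof:* Put $\Delta(F)=(P_F^\beta-P_\gamma^\beta)-(Y_F^\beta-Y_\gamma^\beta)$, and let $R$ bound $|\Delta|$ over all policies of the enlarged system. On $\mathcal N\times[0,1]\times[-R,R]$ consider the correspondence
$$(\nu,\theta,u)\ \mapsto\ \{T_\theta\nu\}\times\operatorname*{arg\,max}_{\theta'\in[0,1]}\theta'u\times\operatorname{conv}\{\Delta(F_b):b\text{ admissible for }(\nu,\theta)\}.$$
Its values are nonempty and convex. There are finitely many level vectors, so Lemma 2 shows that its graph is closed. Let $(\nu,\theta,u)$ be a fixed point.

The number $u$ lies between the values of $\Delta$ at two admissible vectors. The admissible vectors form a product of integer intervals, so these two are joined by a path of admissible neighbours. Hence $u$ lies between $\Delta(F_b)$ and $\Delta(F_{b'})$ for some neighbours $b,b'$. Discounted costs are continuous in $\rho$, so some $F=F_{b,b',\rho}$ has $\Delta(F)=u$.

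At the fixed point $\theta u=u^+$. Therefore
$$\max\{P_F^\beta-P_\gamma^\beta,\ Y_F^\beta-Y_\gamma^\beta\}=Y_F^\beta-Y_\gamma^\beta+\theta u=\theta(P_F^\beta-P_\gamma^\beta)+(1-\theta)(Y_F^\beta-Y_\gamma^\beta).$$
Since $\nu=T_\theta\nu$, inequality (5) bounds the right side by $(1-\beta)S^2$. ∎

### B. Arbitrary Power Functions

We now state the main result, with queue lengths counted in the ordinary way.

**Theorem 2.** In the model of Section II, let the power functions be arbitrary and let $P_{\rm th}$ be feasible for buffer $Q$. Then there is a simple threshold-based policy $F$ for buffer $Q+2(d-1)$, with a steady state in which
$$P_F\le P_{\rm th},\qquad D_F\le\bar D_Q^*(P_{\rm th})+\frac{d-1}{\bar a}\le D_Q^*(P_{\rm th})+\frac{d-1}{\bar a}. \tag{17}$$
The only randomization of $F$ is between two consecutive efficient rates.

*Proof:* Write $\bar D=\bar D_Q^*(P_{\rm th})$. Choose policies $\gamma_k$, with their initial states, that meet the constraint for the envelope power and have $D_{\gamma_k}\to\bar D$. By (1), the upper average backlog of $\gamma_k$ is $\bar a(D_{\gamma_k}-1)$.

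Every bounded sequence satisfies the Abelian inequality
$$\limsup_{\beta\uparrow1}\,(1-\beta)\sum_n\beta^nx_n\le\limsup_{N\to\infty}\frac1N\sum_{n<N}x_n .$$
We can therefore choose $\beta_k\to1$ such that the policies $F_k$ given by Lemma 3 satisfy
$$\limsup_kP_{F_k}^{\beta_k}\le P_{\rm th},\qquad\limsup_kY_{F_k}^{\beta_k}\le\bar a(\bar D-1).$$

Let $\Lambda_k$ be the transition matrix of $F_k$ and $e_k$ its initial distribution. The discounted state distribution $\pi_k=(1-\beta_k)\sum_n\beta_k^ne_k\Lambda_k^n$ satisfies
$$\pi_k=(1-\beta_k)e_k+\beta_k\pi_k\Lambda_k .$$
Along a subsequence, the pair $(b,b')$ is constant, $\rho_k\to\rho$ and $\pi_k\to\pi$. Passing to the limit shows that $\pi$ is a steady state of $F=F_{b,b',\rho}$. Moreover, the two costs (4) converge to the corresponding means under $\pi$.

Since $F$ uses only efficient rates, its true power equals its envelope power, which is at most $P_{\rm th}$. Its true backlog is $y+m$. Its mean queue length is therefore at most $\bar a(\bar D-1)+m+\bar a$, which gives (17). ∎

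For convex power we have $d=1$. Theorem 2 then gives an exactly optimal threshold-based policy for the same buffer, randomizing in at most one state between $s$ and $s+1$. This is the threshold theorem of [1]–[3].

In general, (17) also justifies convex modelling. The tradeoff computed from the convex envelope can be realized with the true power function, without switching rates inside a timeslot, at a cost of $d-1$ queued packets and $2(d-1)$ buffer places.

### C. Regular Power Functions

**Theorem 3.** Suppose, in addition to the assumptions of Theorem 2, that the power is regular. Then there is a simple threshold-based policy $F$ for buffer $Q+d-1$, using only multiples of $d$, with a steady state in which
$$P_F\le P_{\rm th},\qquad D_F\le\bar D_Q^*(P_{\rm th})+\frac{d-1}{2\bar a}.$$

The proof combines two known devices. The first is the generalized base-stock rule for piecewise linear convex costs (see [12]). The second is the uniformly distributed offset of inventory models with batch ordering (see [7]).

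*Proof:* **Part I. An optimal base-stock policy for the envelope.**

Repeat the preceding construction with $r_j=jd$ and with markers of width zero. Thus $p=z$, $\phi_\omega=h_\omega$ and $\mathcal Y=\mathcal Y_0$. Inequality (6) holds by regularity.

Lemma 2 is replaced by the following construction. Sort $\nu$ by $p$ and cut it into consecutive pieces $\nu_0,\dots,\nu_J$ of masses $w_0,\dots,w_J$. Let $\mathcal B_j$ consist of the integers from the largest support point of $\nu_{j-1}$ to the smallest support point of $\nu_j$. Property 1 of Lemma 2 holds, and any levels satisfy $0\le b_1\le\dots\le b_J\le B$. Replace (10) by
$$s(q)=\sum_{j=1}^J\min\big\{d,\ (q-b_j-(j-1)d)^+\big\}. \tag{18}$$

The summands increase on non-overlapping intervals. Hence $s(q)$ and $y(q)=q-s(q)$ are both nondecreasing, and $0\le y(q)\le B$ for $0\le q\le Q$. For $p$ in the support of $\nu_j$ we have $s(p+r_j)=r_j$. Consequently $r_j-s(q)$ and $p-y(q)$ never have opposite signs, and (11) holds with equality.

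The remaining steps of Theorem 1, Lemma 3 and the limit in Theorem 2 measure power by $\bar P_\xi$, and they apply unchanged. They give a policy for buffer $Q$ that uses (18), with a coin choosing between two neighbouring level vectors in each timeslot. In some steady state, its envelope power is at most $P_{\rm th}$ and its delay is at most $\bar D_Q^*(P_{\rm th})$.

**Part II. Rounding.**

Run this policy in that steady state. Let $e[0]$ be uniform on $\{0,\dots,m\}$ and independent of everything else. Define
$$q'[n]=q[n]+e[n],\qquad s'[n]=d\left\lfloor\frac{s[n]+e[n]}d\right\rfloor,\qquad e[n+1]=s[n]+e[n]-s'[n].$$
Then $q'$ is a queue served by $s'$, with backlog $y'[n]=y[n]+e[n+1]\in[0,B+m]$. Given the whole trajectory of the base-stock system, each $e[n]$ is uniform. Hence $(q,\xi,e)$ is stationary, and $\mathrm Eq'=\mathrm Eq+m/2$.

Given $s$ and $\xi$, the rate $s'$ has mean $s$ and is one of the two multiples of $d$ around $s$. By regularity, the true power of $s'$ has conditional mean $\bar P_\xi(s)$.

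Finally, for the level vector in use, (18) gives
$$s'\ge jd\iff s\ge jd-e\iff q\ge b_j+jd-e\iff q'\ge b_j+jd .$$
So $s'$ depends only on $q'$, $\xi$ and the coin, and it is a simple threshold-based policy. The law of $(q',\xi)$ is the required steady state. ∎

## V. Tightness of the Bounds

Both error terms are necessary, even with i.i.d. arrivals and a fixed channel. The comparison is with the true optimum $D_Q^*$. The threshold-based policy may use any rates and may randomize at all of its thresholds.

**Theorem 4.** For every $d\ge2$ and $\varepsilon>0$, there are i.i.d. arrivals, a single strictly increasing regular power function with largest gap $d$, a buffer size $Q$ and a feasible $P_{\rm th}$ such that the following hold.

1. Every threshold-based policy $F$, with any finite buffer and in any steady state with $P_F\le P_{\rm th}$, satisfies
$$D_F\ge D_Q^*(P_{\rm th})+\frac{(d-1)/2-\varepsilon}{\bar a}.$$
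2. No threshold-based policy with a buffer smaller than $Q+d-1$ meets the power constraint.

*Proof:* **Part I. The link and a reference policy.**

Let $M$ be a large multiple of $d$. Set $L=2M$, $S=A=L+M$, $B=M-d$ and $Q=A+B$. In each timeslot, with probability $\alpha$, a batch arrives whose size is uniform on $\{L+1,\dots,L+M\}$. Otherwise nothing arrives. Let
$$P(s)=s+\tfrac12\mathbb 1\{s<L,\ d\nmid s\}+(s-L-d)^+,\qquad P_{\rm th}=\bar a+\alpha^2M. \tag{19}$$
The envelope is $s+(s-L-d)^+$. Thus $P$ is strictly increasing and regular, with largest gap $d$.

Call a rate *cheap* if $P(s)=s$. The cheap rates are $0,d,2d,\dots,L$ and $L+1,\dots,L+d$. Every other rate has $P(s)-s\ge1/2$.

The reference policy starts empty and acts as follows.

- If no batch has just arrived, it sends the whole queue.
- If a batch of size $x$ has arrived to a zero backlog, it sends the rate in $\{L+1,\dots,L+d\}$ that is congruent to $x$ modulo $d$.
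- If a batch of size $x$ has arrived to a positive backlog, it sends $x$.

Its backlog is always a multiple of $d$ in $[0,B]$, and is zero unless a batch has just arrived. It uses a rate that is not cheap only after two consecutive batches, and then $P(s)-s\le M$. Hence it meets the constraint, and
$$D_Q^*(P_{\rm th})\le1+\alpha M/\bar a. \tag{20}$$

**Part II. Under a threshold-based policy, the backlog is nearly uniform modulo $d$.**

Let $F$ be threshold-based and in a steady state with $P_F\le P_{\rm th}$. Its mean rate is $\bar a$, so
$$\Pr\{s\text{ is not cheap}\}\le2\alpha^2M. \tag{21}$$
We claim that, for every residue $i$,
$$\Pr\{y\equiv i \bmod d\}\ge\frac1d-\frac{d+4}M-\Pr\{y>M\}-2\alpha M. \tag{22}$$

Extend the stationary process to negative times. Let $-k$ be the last timeslot, not later than $0$, that begins with a new batch. Given $k$, the preceding backlog $y[-k-1]$ has the stationary law, and the batch size is uniform and independent of it.

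We exclude two events. The first is $y[-k-1]>M$, which has probability $\Pr\{y>M\}$. The second is that some rate in timeslots $-k,\dots,0$ is not cheap. Future arrivals are independent of the past, so by (21) its probability is at most $\sum_{j\ge0}2\alpha^2M(1-\alpha)^j=2\alpha M$.

Let $\sigma(s)=s-L$ for $L<s\le L+m$, and let $\sigma(s)=0$ otherwise. Every cheap rate satisfies $s\equiv\sigma(s)\bmod d$. Deleting the $d+1$ thresholds $t(0),t(L),\dots,t(L+m)$ leaves at most $d+2$ intervals of queue lengths. On each interval, $\sigma(s)$ is deterministic and constant.

Given $y[-k-1]$, the queue length $q[-k]$ is uniform on $M$ consecutive integers. Among them, at least
$$\frac{M-d-1}d-(d+2)\ge\frac Md-(d+4)$$
avoid the deleted thresholds and satisfy $q-\sigma\equiv i\bmod d$.

Suppose that $q[-k]$ is such a value and that neither excluded event occurs. Then $q[-k]\le2L$, and all later rates up to timeslot $0$ are at most $L$:

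- If $s[-k]=0$, then $q[-k]<t(0)$ and the policy stays idle.
- If $0<s[-k]\le L$, the later queues are shorter, so the later rates are no larger.
- If $s[-k]>L$, fewer than $L$ packets remain.

These later rates are cheap, so they are multiples of $d$. Hence $y[0]\equiv q[-k]-s[-k]\equiv i$, which proves (22).

**Part III. The two conclusions.**

Put $\eta=(2d+4)/M+2\alpha M$. Choose $M$ large and then $\alpha$ small, so that
$$\eta\le\frac1{2d},\qquad\frac{\eta dm}2+\alpha M\le\varepsilon,\qquad\alpha<\frac1{4dM^2}.$$

If $\mathrm Ey<m/2$, then $\Pr\{y>M\}\le d/M$, and (22) gives every residue a probability of at least $1/d-\eta$. In all cases, therefore, $\mathrm Ey\ge m/2-\eta dm/2$. Since $D_F=1+\mathrm Ey/\bar a$, statement 1 follows from (20).

Now let the buffer be smaller than $Q+m$, and suppose that $F$ meets the constraint. Then $y\le B+m-1=M-2$, and (22) gives $\Pr\{y\ge m\}\ge1/(2d)$. When a backlog $y\ge m$ is followed by a batch of size $L+M$, the policy must send at least
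$$m+L+M-(M-2)=L+d+1$$
packets. This rate is not cheap, and the event has probability at least $\alpha/(2dM)>2\alpha^2M$. This contradicts (21) and proves statement 2. ∎

## VI. Conclusion

We have extended the threshold theorem for the delay-power tradeoff from convex to arbitrary power functions, for finite-state Markov arrivals and fading. The price of using thresholds is controlled by the largest gap $d$ between efficient rates, however far the other rates lie above the envelope. For regular power, the worst-case price is exactly $(d-1)/2$ queued packets and $d-1$ buffer places. For arbitrary power it is at most twice as much.

Two questions remain open. We have not determined the exact constants for power functions that are not regular. Also, the thresholds of Theorem 2 come from a fixed-point argument, which gives no bound on the time needed to compute them.

## Appendix: Proof of Lemma 2

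**Part I. Construction.**

For a marker $\omega=(p,z)$ and $1\le j\le J$, let $I_\omega^j$ consist of the $d_j$ points of $I_\omega$ nearest to $z$. This is possible because $I_\omega$ has $d$ points. We have
$$z\in I_\omega^i\subseteq I_\omega^j\subseteq I_\omega\quad\text{whenever }d_i\le d_j. \tag{23}$$

Start with the single block of indices $\{0,\dots,J\}$, carrying the measure $\nu$. We make cuts $1,\dots,J$ in a fixed order of nonincreasing $d_j$. Cut $j$ splits the block containing $j-1$ and $j$ between these two indices.

To split the measure of this block, sort the markers by $\min I_\omega^j$, breaking ties in a fixed way. Let $\mu$ be the sum of the weights $w_i$ over the lower sub-block. The first $\mu$ units of mass go to the lower sub-block, and we call them the *lower part* of cut $j$. The rest, the *upper part*, goes to the upper sub-block. After all cuts, let $\nu_j$ be the measure carried by $\{j\}$.

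For an integer $b_j$, write $\tau_j=b_j+d_j-1$. Let $\mathcal B_j$ be the set of integers $b_j$ such that
$$\begin{aligned}&\min I_\omega^j\le b_j,\ \text{ equivalently }\max I_\omega^j\le\tau_j,&&\text{on the support of the lower part},\\ &\min I_\omega^j\ge b_j,\ \text{ equivalently }\max I_\omega^j\ge\tau_j,&&\text{on the support of the upper part}.\end{aligned} \tag{24}$$
By the sorting, $\mathcal B_j$ is a nonempty interval. Both parts have positive mass, so $-m\le b_j\le\tau_j\le B+m$.

If the block carries the measure $\nu'$, its lower part is
$$\omega\mapsto\min\Big\{\nu'(\omega),\ \Big(\mu-\sum_{\omega'\text{ before }\omega}\nu'(\omega')\Big)^+\Big\}.$$
Hence all parts are continuous in $(\nu,w)$. Condition (24) says that certain of their coordinates vanish, so it is closed. This proves property 1.

**Part II. The thresholds are ordered.**

Fix levels $b_j\in\mathcal B_j$, and put $b_0=-\infty$ and $\tau_{J+1}=+\infty$. A marker in the support of $\nu_j$ belongs to the upper part of cut $j$ and to the lower part of cut $j+1$, whenever these cuts exist. By (23) and (24),
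$$b_j\le z\le\tau_{j+1}.$$
Such a marker exists because $w_j>0$. Thus $b_j+r_j<b_{j+1}+r_{j+1}$ for $0<j<J$. Moreover, $s(z+r_j)=r_j$ for every marker in the support of $\nu_j$.

On the range where $s(q)=r_j$, the backlog $y(q)=q-s(q)$ runs from $b_j$ to $\tau_{j+1}$. For $j=0$ we also have $y=q\ge-m$. For $j=J$ we have $y=q-S\le B+m$, because $S\ge A$. This proves property 2.

**Part III. The inequality.**

Let $\omega$ lie in the support of $\nu_j$. We first show that
$$\tau_i\le\max I_\omega\ \ (1\le i\le j),\qquad b_i\ge\min I_\omega\ \ (j<i\le J). \tag{25}$$

For $i\le j$, let $k$ be the first of the cuts $i,\dots,j$ to be made, so that $d_i\le d_k$. The marker $\omega$ is in the upper part of cut $k$, which gives $\tau_k\le\max I_\omega$. If $k>i$, take $\omega'$ in the support of $\nu_i$. It is in the upper part of cut $i$ and the lower part of cut $k$. Hence
$$\tau_i\le\max I_{\omega'}^i\le\max I_{\omega'}^k\le\tau_k .$$

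For $i>j$, let $k$ be the first of the cuts $j+1,\dots,i$ to be made. Now $\omega$ is in the lower part of cut $k$, which gives $b_k\ge\min I_\omega$. If $k<i$, take $\omega'$ in the support of $\nu_{i-1}$. It is in the lower part of cut $i$ and the upper part of cut $k$. Hence
$$b_i\ge\min I_{\omega'}^i\ge\min I_{\omega'}^k\ge b_k .$$
This proves (25).

We can now verify (11). If $q=z+r_j$, both sides are equal.

If $q<z+r_j$, then $s(q)\le r_j$. Either $y(q)<z$, or $y(q)\le\tau_i$ for some $i\le j$. In both cases $y(q)\le\max I_\omega$, and (9) gives
$$(r_j-s(q))^++\phi_\omega(y(q))\le r_j-s(q)+p-y(q)=p-(q-r_j)=\phi_\omega(q-r_j).$$

If $q>z+r_j$, then $s(q)\ge r_j$. Either $y(q)>z$, or $y(q)\ge b_i$ for some $i>j$. In both cases $y(q)\ge\min I_\omega$. By (9), the left side of (11) is at most $0=\phi_\omega(q-r_j)$. This proves property 3. ∎

## References

[1] X. Chen, W. Chen, J. Lee, and N. B. Shroff, "Delay-optimal buffer-aware scheduling with adaptive transmission," *IEEE Trans. Commun.*, vol. 65, no. 7, pp. 2917–2930, 2017. Theorem numbers refer to arXiv:1609.03260.

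[2] X. Chen, W. Chen, J. Lee, and N. B. Shroff, "Delay-optimal probabilistic scheduling with arbitrary arrival and adaptive transmission," arXiv:1702.08052, 2017.

[3] X. Zhao, W. Chen, J. Lee, and N. B. Shroff, "Delay-optimal and energy-efficient communications with Markovian arrivals," arXiv:1908.11797, 2019.

[4] X. Zhao and W. Chen, "Queue-aware variable-length coding for ultra reliable low latency communications with random arrival," arXiv:1903.05804, 2019.

[5] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, pp. 1135–1149, 2002.

[6] A. F. Veinott, Jr., "The optimal inventory policy for batch ordering," *Oper. Res.*, vol. 13, no. 3, pp. 424–432, 1965.

[7] F. Chen, "Optimal policies for multi-echelon inventory problems with batch ordering," *Oper. Res.*, vol. 48, no. 3, pp. 376–389, 2000.

[8] S. Chen and M. Lambrecht, "X-Y band and modified (s, S) policy," *Oper. Res.*, vol. 44, no. 6, pp. 1013–1019, 1996.

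[9] Y. Lu, M. Song, and Y. Yang, "Approximation approaches for inventory systems with general production/ordering cost structures," *Prod. Oper. Manag.*, vol. 27, no. 3, pp. 417–432, 2018.

[10] F. J. Beutler and K. W. Ross, "Optimal policies for controlled Markov chains with a constraint," *J. Math. Anal. Appl.*, vol. 112, pp. 236–252, 1985.

[11] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, vol. 8, no. 3, pp. 457–459, 1941.

[12] D. I. Shuman, M. Liu, and O. Q. Wu, "Energy-efficient transmission scheduling with strict underflow constraints," arXiv:0908.1774, 2009.
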